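# Self-Certified Conformal Prediction Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable conformal prediction (Ndiaye, 2022) encloses the full conformal set once we know how far each prediction can move when the test label changes. Such bounds are derived by hand, mostly from strong convexity, whereas a non-convex fit can jump between any two candidate labels. We ask whether the learning algorithm can measure its own stability bounds. For least squares solved to global optimality it can, whatever the model and the penalty. On any bounded interval of candidates, $2n+3$ fits give bounds that always hold, and $O(\log(1/\delta))$ fits give a root-mean-square bound that holds with probability $1-\delta$. Every deterministic method needs $\Omega(n)$ fits. Under smooth label noise, the measured bounds scale with the degrees of freedom divided by $n$. For every bounded model and bounded label density, the full conformal $p$-value can then be enclosed, up to near-ties in the scores, with a number of fits that depends neither on $n$ nor on the complexity of the model.

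## 1. Introduction

A prediction is more useful when it comes with a statement of its uncertainty. Given observations $(x_1,y_1),\dots,(x_n,y_n)$ and a new feature $x_{n+1}$, full conformal prediction (Vovk et al., 2005) tests a candidate label $z$ by retraining with $(x_{n+1},z)$ included and ranking its residual among the others. The resulting set uses all the data and is valid under exchangeability alone. It also calls for one model fit per real number.

Ndiaye (2022) showed that a single fit encloses this set if we know constants $\tau_1,\dots,\tau_{n+1}$ bounding the effect of $z$ on the $n+1$ predictions. These constants are an input of the method, a limitation that the paper itself points out. It is a serious one for best subset selection, optimal trees, segmentation, or the choice of a model by a penalized criterion. There, an arbitrarily small change of $z$ can select another model and move every prediction at once.

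One of the constants differs from the rest. The last one, $\tau_{n+1}$, is the influence of a label on its own prediction. For least squares this influence is monotone, so it can be read at the ends of an interval of candidates. The other $n$ predictions need not be monotone or continuous in $z$, and their values on a grid say nothing about what happens in between. *Can their stability bounds nevertheless be measured with finitely many fits, and how large are they?*

**Contribution.** We answer both questions for least squares with an arbitrary model and an arbitrary penalty.

- The influence of the test label on the $i$-th prediction is at most the sum of two self-influences, each computable with two fits (Proposition 3.3). With random signs, logarithmically many fits bound all these influences in root mean square (Proposition 3.4). Neither result assumes anything about the data.
- With noisy labels, the measured bounds on an interval of half-length $h$ have expectation $O(h\,\mathrm{df}/n)$, where $\mathrm{df}$ denotes the degrees of freedom. For labels with a Laplace noise component, this order is unavoidable for every learner (Theorem 3.8).
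- The envelopes on a grid of such intervals converge to the exact conformal $p$-value when the scores have no ties, even if the model overfits (Theorem 3.9).
- Refitting only at candidate labels certifies nothing between those labels, and a deterministic enclosure needs $(1-\alpha)(n+1)$ fits (Proposition 3.11).

To our knowledge, this is the first enclosure of the full conformal set that covers every least-squares model class.

**Notation.** We write $N=n+1$, $[n]=\{1,\dots,n\}$, $X=(x_1,\dots,x_N)$, $y=(y_1,\dots,y_N)$ and $y(z)=(y_1,\dots,y_n,z)$. The canonical basis of $\mathbb R^N$ is $(e_i)$. The seminorm $\|u\|_n=(\frac1n\sum_{i\le n}u_i^2)^{1/2}$ omits the last coordinate. The letter $c$ denotes an absolute constant.

## 2. Conformal Prediction

For a vector of labels $w\in\mathbb R^N$, consider

$$
\beta(w)\in\arg\min_\beta J_w(\beta),\qquad J_w(\beta)=\tfrac12\|w-\Phi(X,\beta)\|^2+\Omega(\beta),\tag{1}
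$$

where $\Phi(X,\beta)=(\Phi(x_i,\beta))_{i\in[N]}$. The parameter set, the model $\Phi$ and the penalty $\Omega$ are arbitrary. We assume that a global minimizer exists for every $w$, and that it is selected by a measurable rule that ignores the order of the observations. We write $f(w)=\Phi(X,\beta(w))$ and call one evaluation of $f$ a *fit*.

The scores of a candidate $z$ are $E_i(z)=|y_i-f_i(y(z))|$ for $i\in[n]$, and $E_N(z)=|z-f_N(y(z))|$. The conformal $p$-value and the full conformal set are

$$
\pi(z)=\frac{1+\#\{i\in[n]:E_i(z)\ge E_N(z)\}}{N},\qquad \Gamma^{(\alpha)}=\{z:\pi(z)>\alpha\}.
$$

**Lemma 2.1** (Vovk et al., 2005). *If the pairs $(x_i,y_i)_{i\in[N]}$ are exchangeable, then $\mathbb P(y_N\in\Gamma^{(\alpha)})\ge1-\alpha$.*

### 2.1. Computational Limitations and Previous Works

Homotopy methods follow the path $z\mapsto f(y(z))$ for the Lasso (Lei, 2019) and for convex problems with a smooth loss (Ndiaye and Takeuchi, 2019). Root-finding (Ndiaye and Takeuchi, 2023) accepts any learner, but assumes that the conformal set is an interval.

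The enclosure of Ndiaye (2022) has been adapted to many test points (Lee and Zhang, 2025) and sharpened for convex losses with a kernel ridge penalty (Razafindrakoto et al., 2026). These works take their bounds from known regularity constants. Ndiaye (2022) does state a bound $2\rho/\lambda$ for non-convex $\Phi$ and a $\lambda$-strongly convex, $\rho$-Lipschitz loss. However, a convex domain on which the loss has both properties already has diameter at most $2\rho/\lambda$. The bound of Lee and Zhang for non-convex stochastic gradient descent grows exponentially with the number of updates.

Other methods give up enclosing $\Gamma^{(\alpha)}$. Rounding all the labels (Chen et al., 2018) gives a valid set for a different learner. The shortcut of Amann (2025) is justified under a stability assumption. The tournament correction (Bhattacharyya et al., 2026) needs no assumption on the learner, but guarantees coverage $1-2\alpha$ and typically multiplies the cost by $n$.

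Several of our tools are borrowed. Lemma 3.2 is cyclic monotonicity (Rockafellar, 1966). Refitting on perturbed labels was used by Ye (1998) to estimate degrees of freedom. Wainwright (2025) uses a refit with random signs to evaluate the supremum of a Rademacher process, and so bounds the risk of a firmly non-expansive estimator. The idea that noise in a linear objective separates the minimizer from its competitors underlies the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). Finally, Caponnetto and Rakhlin (2006) and Kur et al. (2023) study stability through almost-minimizers, for Donsker classes and for convex classes respectively. Their bounds are not computed from the data.

## 3. Approximation via Measured Stability

Fix a *cell* of candidates $C=[\hat z-h,\hat z+h]$ with $h>0$. Let $\hat y=y(\hat z)$ and $\Delta(z)=f(y(z))-f(\hat y)$.

**Definition 3.1.** The numbers $\tau_1,\dots,\tau_N$ are *stability bounds on $C$* if $|\Delta_i(z)|\le\tau_i$ for all $z\in C$ and $i\in[N]$.

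This is the definition of Ndiaye (2022) for the absolute score, localized to $C$ with reference point $\hat z$. Any model selected somewhere on $C$ is nearly optimal at $\hat y$. If it predicted a much larger value at $x_i$, raising $y_i$ slightly would make the solver prefer such a value. The next lemma makes this precise.

**Lemma 3.2.** *For all $w,v,v'\in\mathbb R^N$,*

$$
\langle v,\,f(w+v')-f(w+v)\rangle\le\langle v',\,f(w+v')-f(w)\rangle .
$$

*In particular, the right-hand side is nonnegative, and each $f_i$ is nondecreasing in its $i$-th argument.*

*Proof.* Let $\beta_0,\beta,\beta'$ be the minimizers at $w$, $w+v$, $w+v'$. Up to an additive constant, $J_{w+v}=J_w-\langle v,\Phi(X,\cdot)\rangle$, and likewise for $v'$. The optimality of $\beta$, then of $\beta_0$, then of $\beta'$ gives

$$
\begin{aligned}
\langle v,f(w+v')-f(w+v)\rangle&\le J_w(\beta')-J_w(\beta)\\
&\le J_w(\beta')-J_w(\beta_0)\le\langle v',f(w+v')-f(w)\rangle .
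\end{aligned}
$$

For the last claims, take $v=0$, and then $v'$ proportional to $e_i$. ∎

Define the *self-influences*

$$
d_i=f_i(\hat y+he_i)-f_i(\hat y-he_i)\ge0,\qquad i\in[N].
$$

**Proposition 3.3** (Deterministic certificate). *The numbers $\tau_N=d_N$ and $\tau_i=d_i+d_N$ for $i\in[n]$ are stability bounds on $C$.*

*Proof.* Monotonicity gives $|\Delta_N(z)|\le d_N$ on $C$. Lemma 3.2 with $w=\hat y$ and $v'=(z-\hat z)e_N$ then yields

$$
\langle v,\Delta(z)\rangle\le\langle v,\,f(\hat y+v)-f(\hat y)\rangle+h\,d_N\qquad\text{for all }v\in\mathbb R^N,\ z\in C.\tag{2}
$$

Take $v=\pm he_i$. By monotonicity, the first term on the right is at most $hd_i$. ∎

Together with $f(\hat y)$, this costs $2n+3$ fits. Inequality (2) holds in every direction $v$, which allows us to do much better.

**Proposition 3.4** (Randomized certificate). *Let $v^1,\dots,v^K$ be independent and uniform on $\{\pm h/\sqrt n\}^n\times\{0\}$, and set*

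$$
r=10\,d_N+\frac{10}{Kh}\sum_{k=1}^K\langle v^k,\,f(\hat y+v^k)-f(\hat y)\rangle .\tag{3}
$$

*For every dataset, with probability at least $1-e^{-K/16}$,*

$$
\sup_{z\in C}\|\Delta(z)\|_n\le r.
$$

*Proof.* By Proposition 3.3, the set $\{\Delta(z):z\in C\}$ is bounded. Let $\Delta^\star$ maximize $\|\cdot\|_n$ on its closure. This vector does not depend on the $v^k$, and it satisfies (2) by continuity. Since $r\ge0$, we may assume $\|\Delta^\star\|_n>0$.

The variables $S_k=\langle v^k,\Delta^\star\rangle/(h\|\Delta^\star\|_n)$ are independent Rademacher sums with variance one. Let $Z_k=\max(S_k,0)$. The right-hand side of (2) is nonnegative, so

$$
r\ge\|\Delta^\star\|_n\cdot\frac{10}K\sum_{k=1}^K Z_k .
$$

By symmetry, $\mathbb EZ_k^2=1/2$. A Rademacher sum with variance one satisfies $\mathbb E|S_k|\ge1/\sqrt2$ (Szarek, 1976), so $\mathbb EZ_k\ge0.35$. From $e^{-a}\le1-a+a^2/2$ for $a\ge0$, we get $\mathbb Ee^{-Z_k/2}\le e^{-0.175+1/16}$. Markov's inequality gives

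$$
\mathbb P\Big(\sum_kZ_k\le K/10\Big)\le e^{K(0.05-0.175+1/16)}=e^{-K/16}.\qquad∎
$$

Thus $K+3$ fits control the whole path over $C$, however many jumps it has.

We now turn the certificates into envelopes, following the sandwich argument of Ndiaye (2022). For $z\in C$ and $i\in[n]$, define the computable margin and the exact margin,

$$
M_i(z)=|y_i-f_i(\hat y)|-|z-f_N(\hat y)|,\qquad M_i^\star(z)=E_i(z)-E_N(z).
$$

They satisfy

$$
|M_i^\star(z)-M_i(z)|\le|\Delta_i(z)|+d_N.\tag{4}
$$

For thresholds $a_1,\dots,a_n$, write $\hat\pi(z;a_i)=\frac1N(1+\#\{i\in[n]:M_i(z)\ge a_i\})$. The *deterministic envelopes* are

$$
\pi_{\rm lo}(z)=\hat\pi(z;\,d_i+2d_N),\qquad\pi_{\rm up}(z)=\hat\pi(z;\,-d_i-2d_N),\tag{5}
$$

and the *randomized envelopes* are

$$
\pi_{\rm lo}(z)=\sup_{s>0}\Big[\hat\pi(z;\,s+d_N)-\frac{r^2}{s^2}\Big],\qquad
\pi_{\rm up}(z)=\inf_{s>0}\Big[\hat\pi(z;\,-s-d_N)+\frac{r^2}{s^2}\Big].\tag{6}
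$$

In both cases, $0\le\pi_{\rm lo}(z)\le\hat\pi(z;0)\le\pi_{\rm up}(z)\le1$. We set $\delta=0$ for (5) and $\delta=e^{-K/16}$ for (6).

**Corollary 3.5** (Enclosure). *For every dataset, with probability at least $1-\delta$, we have $\pi_{\rm lo}\le\pi\le\pi_{\rm up}$ on all of $C$.*

*Proof.* For (5), combine (4) with Proposition 3.3. For (6), work on the event of Proposition 3.4. At most $nr^2/s^2$ indices $i\in[n]$ have $|\Delta_i(z)|>s$, and all the others have $|M_i^\star(z)-M_i(z)|\le s+d_N$. ∎

### 3.1. Practical Computation of the Sets

We cover the real line with cells centered on a randomly shifted grid.

> **Algorithm 1.** Self-certified conformal prediction set
>
> **Input:** data $(x_i,y_i)_{i\in[n]}$, feature $x_N$, level $\alpha$, half-length $h$, integer $K$.
>
> 1. Draw $U$ uniformly on $[0,2h)$ and $v^1,\dots,v^K$ as in Proposition 3.4, independently of each other and of the data.
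> 2. For each center $\hat z\in U+2h\mathbb Z$, fit at $\hat y$, at $\hat y\pm he_N$, and at $\hat y+v^k$ for $k\le K$.
> 3. Compute $d_N$, $r$ and the envelopes (6) on each cell.
>
> **Return:** $\Gamma^{(\alpha)}_{\rm up}=\{z:\pi_{\rm up}(z)>\alpha\}$ and $\Gamma^{(\alpha)}_{\rm lo}=\{z:\pi_{\rm lo}(z)>\alpha\}$.

The deterministic certificate is used in the same way, with the fits at $\hat y\pm he_i$ and the envelopes (5). A point shared by two cells is assigned to the right one. On a cell, the envelopes are nonincreasing in $|z-f_N(\hat y)|$, so each set meets each cell in an interval.

**Proposition 3.6** (Coverage). *If the data are exchangeable, then $\mathbb P(y_N\in\Gamma_{\rm up}^{(\alpha)})\ge1-\alpha-\delta$ for every $h>0$.*

*Proof.* The cell containing $y_N$ is determined by the data and $U$. Condition on these, apply Corollary 3.5 to that cell, and use Lemma 2.1. ∎

In practice we process only the cells that meet $[\min_{i\le n}y_i,\max_{i\le n}y_i]$. This range misses $y_N$ with probability at most $2/N$. Running the algorithm at level $\alpha-\delta-2/N$, when this is positive, therefore gives a bounded set with coverage $1-\alpha$. A range of length $R$ costs at most $(K+3)(2+R/(2h))$ fits.

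### 3.2. Size of the Stability Bounds

The certificates are valid for all data, but we need label noise to show that they are small. In this subsection and the next, the pairs are i.i.d. and $y_i$ has a density $p(\cdot\mid x_i)$ given $x_i$. Let $p_X(w)=\prod_jp(w_j\mid x_j)$.

Since $f_i$ is nondecreasing in $w_i$, its derivative in that variable is a positive measure $H_i$ on $\mathbb R^N$. To integrate against $H_i$, we take the Stieltjes integral against $f_i$ in the variable $w_i$, and then the Lebesgue integral in the other variables. For continuous $p$, the *degrees of freedom* are the expected divergence of the fit, jumps included:

$$
\mathrm{df}=\mathbb E\sum_{i=1}^N\int p_X\,dH_i .
$$

For a linear projection this is the expected rank. For Gaussian noise it is the usual covariance measure of overfitting (Efron, 2004; Tibshirani, 2015), as recalled in Appendix A.2.

We consider three settings, each with its own constant $\kappa$.

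- **(B)** The densities are at most $L$, and all predictions lie in an interval of length $B$. Here $h>0$ is arbitrary and $\kappa=LB$.
- **(L)** Given $x$, the label is the sum of an arbitrary variable and an independent Laplace variable of scale $\sigma$. Here $h\le\sigma$ and $\kappa=5\,\mathrm{df}/N$.
- **(G)** Given $x$, the label is $\mathcal N(m(x),\sigma^2)$, and all predictions lie in an interval of length $B$. Here $h\le\sigma/T$ with $T=2\sqrt{\log N}$, and $\kappa=5(\mathrm{df}+1+3B/\sigma)/N$.

The model need not be well specified in any of them. The following lemma is proved in Appendix A.1.

**Lemma 3.7.** *Assume (B), (L) or (G). Let $\zeta\in\mathbb R^N$ be independent of the data, with independent symmetric coordinates such that $|\zeta_j|\le b_j$ and $\sum_jb_j^2\le2h^2$. Then, for $i\in[N]$ and $0<t\le h$,*

$$
\mathbb E\big[f_i(y+\zeta+te_i)-f_i(y+\zeta-te_i)\big]\le2t\kappa .
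$$

**Theorem 3.8** (Size of the certificates). *Assume (B), (L) or (G). On the cell containing $y_N$,*

$$
\mathbb E\,d_i\le2h\kappa\quad\text{and}\quad\mathbb E\,\tau_i\le4h\kappa\quad\text{for all }i\in[N],\qquad\mathbb E\,r\le30\,h\kappa .
$$

*Under (L), any measurable stability bounds $\tau'_1,\dots,\tau'_N$ on this cell, however obtained, satisfy*

$$
\mathbb E\,\tau_N'\ge\frac{h\,\mathrm{df}}{8N}.
$$

*Proof.* Because of the random shift, the center of this cell is $\hat z=y_N+\zeta_N$, where $\zeta_N$ is uniform on $[-h,h]$ and independent of the data. Hence $\hat y=y+\zeta_Ne_N$. Lemma 3.7 with $t=h$ bounds $\mathbb Ed_i$, and therefore $\mathbb E\tau_i$.

For $r$, let $v=v^1$ and $t=h/\sqrt n$. Let $v^{(i)}$ be $v$ with its $i$-th coordinate set to zero. Averaging over the signs alone,

$$
\mathbb E_v\langle v,f(\hat y+v)-f(\hat y)\rangle=\frac t2\sum_{i=1}^n\mathbb E_v\big[f_i(\hat y+v^{(i)}+te_i)-f_i(\hat y+v^{(i)}-te_i)\big].
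$$

Lemma 3.7 applies to each term, with $\zeta=v^{(i)}+\zeta_Ne_N$. The full expectation is thus at most $nt^2\kappa=h^2\kappa$. By (3), $\mathbb Er\le20h\kappa+10h\kappa$.

For the lower bound, $\Delta_N(\hat z+h)-\Delta_N(\hat z-h)=d_N$ forces $\tau'_N\ge d_N/2$. By identity (10) of the appendix, $\mathbb Ed_N=2h\,\mathbb E\int q\,dH_N$, where $q$ averages shifts of $p_X$ by at most $2h$ in the last coordinate. Under (L), $\log p(\cdot\mid x)$ is $1/\sigma$-Lipschitz, so $q\ge e^{-2}p_X$. By symmetry, $\mathbb E\int p_X\,dH_N=\mathrm{df}/N$, and $e^2<8$. ∎

Under (L), then, each measured bound is in expectation within an absolute factor of the smallest possible $\tau_N$. This holds for every learner of the form (1). The stability correction has order $h\,\mathrm{df}/N$, and no analysis of a particular model can lower that order.

### 3.3. Convergence of the Batch Approximation

Let $\mathrm{Gap}(z)=\pi_{\rm up}(z)-\pi_{\rm lo}(z)$. Its mean at the true label is the probability that this label is left undecided, averaged over levels:

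$$
\mathbb E\,\mathrm{Gap}(y_N)=\int_0^1\mathbb P\big(y_N\in\Gamma^{(\alpha)}_{\rm up}\setminus\Gamma^{(\alpha)}_{\rm lo}\big)\,d\alpha .
$$

Approximate scores cannot resolve a tie. We therefore introduce the probability of a near-tie between exact scores,

$$
\Lambda(s)=\mathbb P\big(|E_1(y_N)-E_N(y_N)|\le s\big).
$$

**Theorem 3.9** (Approximation gap).

*(a) Under (B), (L) or (G), both envelopes satisfy, for every $s>0$,*

$$
\mathbb E\,\mathrm{Gap}(y_N)\le\Lambda(4s)+62\,h\kappa/s+\delta .
$$

*(b) Under (L) or (G), with no condition on ties, $\mathbb E\,\mathrm{Gap}(y_N)\le c\kappa$ for the deterministic envelopes and $\mathbb E\,\mathrm{Gap}(y_N)\le c\kappa^{2/3}$ for the randomized ones.*

*Proof.* All quantities are taken at $z=y_N$. Definitions (5) and (6) give, respectively,

$$
\mathrm{Gap}\le\tfrac1N\#\{i:|M_i|\le d_i+2d_N\},\tag{7}
$$

$$
\mathrm{Gap}\le\tfrac1N\#\{i:|M_i|\le s+d_N\}+2r^2/s^2\quad\text{for all }s>0.\tag{8}
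$$

(a) By (4), an index counted in (7) has $|M_i^\star|\le2s$ or $d_i+2d_N>s$. Exchangeability, Markov's inequality and Theorem 3.8 give the bound $\Lambda(2s)+6h\kappa/s$.

For (8), discard the event that $d_N>s$ or that the certificate fails. Its probability is at most $2h\kappa/s+\delta$. Outside this event, a counted index has $|M_i^\star|\le4s$ or $|\Delta_i|>s$. Since $\mathrm{Gap}\le1$,

$$
\mathrm{Gap}\le\tfrac1N\#\{i:|M_i^\star|\le4s\}+\min(1,3r^2/s^2).
$$

The last term is at most $2r/s$, whose expectation is at most $60h\kappa/s$.

(b) Let $\mathcal F$ be generated by $X$, $y_1,\dots,y_n$, $U$, the $v^k$, and the index of the cell $C$ containing $y_N$. The functions $M_i(\cdot)$ and the numbers $d_i$ and $r$ are $\mathcal F$-measurable. Given $\mathcal F$, the density of $y_N$ is proportional to $p(\cdot\mid x_N)$ on $C$.

Under (L), $\log p$ varies by at most $2$ on $C$. Under (G), the cell meets $[m(x_N)-T\sigma,\,m(x_N)+T\sigma]$ except on an event of probability at most $2/N^2\le\kappa$. Such a cell lies within $T\sigma+2h\le2T\sigma$ of $m(x_N)$, so $\log p$ varies on it by at most $4hT/\sigma\le4$.

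Outside the exceptional event, the conditional density is therefore at most $e^4/(2h)$. The set $\{z\in C:|M_i(z)|\le a\}$ has length at most $4a$. Hence, for every $\mathcal F$-measurable $a\ge0$,

$$
\mathbb P(|M_i|\le a\mid\mathcal F)\le2e^4a/h.\tag{9}
$$

Combining (7), (9) and Theorem 3.8 gives the bound $(12e^4+1)\kappa$.

In (8), choose $s=(hr^2)^{1/3}$, or let $s\downarrow0$ if $r=0$. Then (9) gives

$$
\mathbb E\,\mathrm{Gap}\le(2e^4+2)\,\mathbb E\big[(r/h)^{2/3}\big]+(4e^4+1)\kappa .
$$

By Jensen's inequality, the expectation on the right is at most $(30\kappa)^{2/3}$. This proves the claim for $\kappa\le1$, and it is trivial otherwise. ∎

Part (b) concerns models that overfit little, for which a coarse grid suffices. Suppose the regression function is bounded by a constant multiple of $\sigma$ and the noise is Laplace or Gaussian. Take the largest allowed $h$ and $K=\lceil16\log N\rceil$. The observed range meets $O(\log n)$ cells on average, so $O(\log^2n)$ fits give a gap of order at most $\kappa^{2/3}$.

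Part (a) also covers models whose degrees of freedom are proportional to $n$.

**Corollary 3.10.** *Assume (B) and $\Lambda(s)\le As$ for all $s>0$. For $\epsilon\in(0,1)$, Algorithm 1 can be tuned so that $\mathbb E\,\mathrm{Gap}(y_N)\le\epsilon$ and a range of candidates of length $R$ costs*

$$
O\big((1+RALB/\epsilon^2)\log(3/\epsilon)\big)
$$

*fits. The implied constant is absolute.*

*Proof.* In Theorem 3.9(a), take $s=\epsilon/(12A)$, $h=\epsilon s/(186LB)$ and $K=\lceil16\log(3/\epsilon)\rceil$. ∎

The condition on $\Lambda$ can be enforced without changing the learner. Break ties by adding to the $N$ scores independent variables uniform on $[0,\omega]$. The same term is then added to $M_i$ and $M_i^\star$, the proofs are unchanged, and $A=2/\omega$.

### 3.4. Lower Bound on the Number of Fits

Our certificates modify the training labels, although the conformal set involves only changes of the test label. This cannot be avoided by a deterministic method, and neither can the linear cost of Proposition 3.3.

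**Proposition 3.11.** *Fix distinct features and any training labels. Consider a deterministic procedure that adaptively submits label vectors, observes the fitted models, and returns a function $\pi_{\rm up}$ with $\pi_{\rm up}\ge\pi$ for every learner of the form (1). Run it on the sample mean, and let $w^1,\dots,w^K$ be its queries. Let $D\le K$ be the dimension of the span of the vectors $(w_i^k-y_i)_{i\in[n]}$. Then*

$$
\pi_{\rm up}(z)\ge1-D/N\quad\text{for all but at most }K\text{ values of }z.
$$

*Proof.* The sample mean is (1) over the constant functions, with no penalty. If $D=n$, the claim follows from $\pi\ge1/N$, so assume $D<n$. Let $m_k$ be the mean of $w^k$. Fix $z$ such that the mean $m_0$ of $y(z)$ differs from every $m_k$. This excludes at most $K$ values.

The vectors $u$ with $u_N=0$ that are orthogonal to all $w^k-y(z)$ form a space of dimension $n-D$. A generic element $u$ of this space has at least $n-D$ nonzero coordinates.

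Add to the class one function $g$ with $g(x_i)=m_0+tu_i$. Choose its penalty so that $J_{y(z)}(g)=J_{y(z)}(m_0)-\eta$, where

$$
0<\eta<\min_k\tfrac N2(m_k-m_0)^2 .
$$

The map $w\mapsto J_w(g)-J_w(m_0)$ is affine with gradient $-tu$, so it equals $-\eta$ at every $w^k$. Also $J_{w^k}(m_0)-J_{w^k}(m_k)=\frac N2(m_k-m_0)^2>\eta$. The new learner therefore answers every query as the sample mean does, and the procedure returns the same $\pi_{\rm up}$.

At $y(z)$, however, the unique minimizer is $g$. Its test score is $|z-m_0|$. For large $t$, every $i$ with $u_i\ne0$ has a larger score. For the new learner, $\pi(z)\ge(1+n-D)/N=1-D/N$. ∎

Fits at candidate labels alone have $D=0$, so they cannot exclude any interval from the conformal set. To exclude an interval at level $\alpha$, a deterministic method needs at least $(1-\alpha)N$ fits. Randomization reduces the cost of a cell to $O(\log n)$ fits at failure probability $1/n$.

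**Remark 3.12** (Other losses). Replace the squared loss by $\ell(w_i-\Phi(x_i,\beta))$, with $0<\lambda\le\ell''\le\nu$. Raising label $i$ by $t>0$ adds to the objective a function of the $i$-th prediction with slope in $[-\nu t,-\lambda t]$. The comparisons in Lemma 3.2 then show that $f_i$ is still monotone and that

$$
\lambda h\big(f_i(y(z))-f_i(\hat y+he_i)\big)\le\nu h\,d_N ,
$$

with a symmetric bound from below. Proposition 3.3 thus holds with $\tau_i=d_i+(\nu/\lambda)d_N$. Lemma 3.7 uses only monotonicity and permutation symmetry, so the bounds for the deterministic certificate carry over with a factor $\nu/\lambda$.

## 4. Examples

**A fit that jumps.** Take the two constant functions $\pm1$, no penalty, and standard Gaussian labels. The fit is the sign of the sum of the labels, so all predictions jump by $2$ at $z_0=-\sum_{i\le n}y_i$. The best bounds valid on the whole line are $\tau_i=2$. They widen the single-fit interval by $4$ on each side, for every $n$.

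In contrast, almost surely $d_i=2$ on the cell containing $z_0$ and $d_i=0$ on every other cell. The deterministic envelopes are exact outside that one cell. Here $\mathrm{df}=\mathbb E|\sum_iy_i|=\sqrt{2N/\pi}$. For fixed $h$, the probability that $y_N$ and $z_0$ share a cell is asymptotic to $h\,\mathrm{df}/N$. So the order in Theorem 3.8 can be attained by all $N$ predictions at once.

If instead all labels equal zero, then $z_0=y_N$, and the bounds on its cell do not shrink with $h$. Some assumption on the noise is therefore needed.

**Selection from a dictionary.** Under (G), write $y=m(X)+\sigma\xi$. Appendix A.2 gives

$$
\sigma\,\mathrm{df}=\mathbb E\langle\xi,f(y)\rangle\le\mathbb E\sup_\beta\langle\xi,\Phi(X,\beta)\rangle .
$$

For a class of $Q$ functions with any penalty, the Gaussian maximal inequality yields $\mathrm{df}/N\le(B/\sigma)\sqrt{\log Q/(2N)}$. For fixed $B/\sigma$, the gap in Theorem 3.9(b) therefore vanishes whenever $\log Q=o(n)$.

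## 5. Discussion

Stability bounds need not be supplied in advance. For a least-squares minimizer, the effect of the test label on another prediction is limited by the effect of each of the two labels on its own prediction, and the solver can report those effects. The same structure determines the size of the bounds through the degrees of freedom. The user chooses only $h$ and $K$, and a poor choice of $h$ affects tightness or cost but never validity.

The main limitation is global optimality. The results apply to exhaustive search, dynamic programming, exact mixed-integer solvers and convex solvers, and they count fits regardless of how expensive a fit is. They do not cover a neural network trained to a local minimum. With a certified optimization error $\eta$, Lemma 3.2 holds up to $3\eta$, but we have not carried this term through the analysis. The fits must also be repeated for each test point. The constants are not optimized, and we report no numerical experiments.

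It remains open whether polylogarithmically many fits can match the gap $O(\kappa)$ of the deterministic certificate. The exponent $2/3$ arises because a root-mean-square bound allows the whole change to fall on the residuals nearest the threshold.

## References

- Amann, N. (2025). Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272.
- Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35.
- Bhattacharyya, A., Zhang, B. and Barber, R. F. (2026). Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.
- Caponnetto, A. and Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. *JMLR* 7.
- Chen, W., Chun, K.-J. and Barber, R. F. (2018). Discretized conformal prediction for efficient distribution-free inference. *Stat* 7.
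- Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *JASA* 99.
- Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.
- Lee, K. and Zhang, Y. (2025). Leave-one-out stable conformal prediction. *ICLR*.
- Lei, J. (2019). Fast exact conformalization of the lasso using piecewise linear homotopy. *Biometrika* 106.
- Mulmuley, K., Vazirani, U. and Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.
- Ndiaye, E. (2022). Stable conformal prediction sets. *ICML*. arXiv:2112.10224.
- Ndiaye, E. and Takeuchi, I. (2019). Computing full conformal prediction set with approximate homotopy. *NeurIPS*.
- Ndiaye, E. and Takeuchi, I. (2023). Root-finding approaches for computing conformal prediction set. *Machine Learning* 112.
- Razafindrakoto, D. L., Celisse, A. and Lacaille, J. (2026). Approximate full conformal prediction in an RKHS. arXiv:2601.13102.
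- Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics* 17.
- Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica* 58.
- Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica* 25.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Wainwright, M. J. (2025). Wild refitting for black box prediction. arXiv:2506.21460.
- Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *JASA* 93.

## A. Appendix

### A.1. Proof of Lemma 3.7

Let $g$ be nondecreasing and let $Y$ have a density. Almost surely, $Y\pm t$ are continuity points of $g$. Tonelli's theorem then gives

$$
\mathbb E[g(Y+t)-g(Y-t)]=\int\mathbb P(|Y-a|<t)\,dg(a).
$$

Given $X$, the coordinates of $y+\zeta$ are independent. Applying this formula in coordinate $i$ yields

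$$
\mathbb E\big[f_i(y+\zeta+te_i)-f_i(y+\zeta-te_i)\big]=2t\,\mathbb E\int q\,dH_i,\tag{10}
$$

where $q(w)=\mathbb E_{\zeta,\theta}\,p_X(w-\zeta-\theta e_i)$, and $\theta$ is uniform on $[-t,t]$ and independent of $\zeta$. It remains to show that $\mathbb E\int q\,dH_i\le\kappa$.

**Case (B).** The function $q$ is a product of densities, and its $i$-th factor is at most $L$. Each Stieltjes measure has mass at most $B$. Hence $\int q\,dH_i\le LB$.

For the other two cases, suppose that a function $\bar p(\cdot\mid x)\ge p(\cdot\mid x)$ satisfies

$$
\bar p(a+s\mid x)+\bar p(a-s\mid x)\le2\cosh(s/h)\,\bar p(a\mid x)\qquad\text{for all }a,s.\tag{11}
$$

Averaging $\bar p$ over a symmetric shift bounded by $b$ multiplies it by at most $\cosh(b/h)\le e^{b^2/(2h^2)}$. Apply this to each $\zeta_j$ and to $\theta$. With $\bar p_X(w)=\prod_j\bar p(w_j\mid x_j)$, we obtain

$$
q\le e^{3/2}\,\bar p_X\le5\,\bar p_X .\tag{12}
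$$

If $\psi$ is convex and $1/h$-Lipschitz, then $e^{-\psi}$ satisfies (11). Indeed, $\psi(a\pm s)\ge\psi(a)\pm s\psi'(a)$ for any subgradient $\psi'(a)$, and $|\psi'(a)|\le1/h$.

**Case (L).** Since $h\le\sigma$, the Laplace density satisfies (11), and so does every mixture of its translates. Take $\bar p=p$. By symmetry $\mathbb E\int p_X\,dH_i=\mathrm{df}/N$, and (12) concludes.

**Case (G).** Let $\psi(a)=a^2/2$ for $|a|\le T$, and $\psi(a)=T|a|-T^2/2$ otherwise. Take

$$
\bar p(a\mid x)=\frac1{\sigma\sqrt{2\pi}}\exp\Big(-\psi\Big(\frac{a-m(x)}\sigma\Big)\Big).
$$

Then $\bar p\ge p$, and (11) holds because $T/\sigma\le1/h$. Since $e^{-T^2/2}=N^{-2}$ and $T\ge1$,

$$
\sup(\bar p-p)\le\frac1{\sigma N^2},\qquad\int(\bar p-p)\le\frac1{N^2}.
$$

Writing $p_j$ and $\bar p_j$ for the $j$-th factors, we have

$$
\bar p_X-p_X=(\bar p_i-p_i)\prod_{j\ne i}\bar p_j+p_i\Big(\prod_{j\ne i}\bar p_j-\prod_{j\ne i}p_j\Big).
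$$

The product $\prod_{j\ne i}\bar p_j$ has integral at most $e^{1/N}$. Also $p_i\le1/\sigma$, and each Stieltjes measure has mass at most $B$. Therefore

$$
\int(\bar p_X-p_X)\,dH_i\le\frac B\sigma\Big(\frac{e^{1/N}}{N^2}+e^{1/N}-1\Big)\le\frac{3B}{\sigma N}.
$$

Together with (12), this gives $\mathbb E\int q\,dH_i\le5(\mathrm{df}+3B/\sigma)/N\le\kappa$. ∎

### A.2. Degrees of Freedom and Overfitting

Assume that labels and fitted values are square integrable. For nondecreasing $g$, Hoeffding's covariance identity reads

$$
\mathrm{Cov}(Y,g(Y))=\int k(a)\,dg(a),\qquad k(a)=\mathbb E[(Y-\mathbb EY)\mathbb 1_{Y>a}].
$$

Under (G), $k=\sigma^2p$. Under (L), $\log p$ is $1/\sigma$-Lipschitz, so for $a\ge\mathbb EY$,

$$
k(a)\ge\int_0^\infty s\,p(a+s)\,ds\ge p(a)\int_0^\infty se^{-s/\sigma}ds=\sigma^2p(a).
$$

The case $a<\mathbb EY$ is symmetric. Apply the identity to $y_i$, conditionally on $X$ and the other labels. Summing over $i$ gives

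$$
\sigma^2\,\mathrm{df}\le\sum_{i=1}^N\mathbb E\,\mathrm{Cov}(y_i,f_i(y)\mid X),
$$

with equality under (G). The right-hand side is half the expected difference between the sum of squared errors on fresh labels at the same features and the sum of squared training errors.
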